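\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Optimal Exam Curves for a Large Class of Unknown Ability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A professor promises to lift the class average to $m$ whenever it falls
short, without lowering anybody's grade. Garivaltis (2021) showed that equal
free points stunt effort. We determine how much effort the same promise can
buy in a large class. Students have Cobb-Douglas preferences in logarithmic
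form and know each other's abilities. The professor knows only a compact
interval containing the abilities, and she observes only raw scores. For every
$\eps>0$ and all large class sizes, we construct one curve whose mean effort,
for every class and in every pure or mixed Nash equilibrium, is within $\eps$
of the most that any curve could elicit, even one designed with full knowledge
of the students. This curve uses sections with designated captains, and it can
reverse ranks. Among rank-preserving curves with vanishing positive spillovers,
the limit is instead the effort under the best absolute grading scale for the
class. One such curve comes within $\eps$ of this limit for all classes at
once. By contrast, every rank-preserving curve with only negative spillovers
misses it by a fixed amount for some class. When mean ability falls short of
$m$ by a small amount $d$, the interior equilibrium of the additive curve gives
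away about $d/m$ points per student. The large-class optimum gives away order
$d^2$, and the best absolute scale gives away order $d/\log(1/d)$ in the worst
case. We find the leading constants.
\end{abstract}

\epigraph{``Everybody has won, and all must have prizes.''}{Lewis Carroll}

\section{A Model of the Professor's Problem.}

We work in the classroom of \citet{gar}. Each of $n$ students picks an effort
$x_i\in[0,1]$, which is also his raw score. He values his final grade $G_i$ and
his leisure by
\[
U_i=G_i^{\alpha_i}(1-x_i)^{1-\alpha_i},
\]
so that without a curve he scores exactly his ability $\alpha_i$. The professor
has promised an average of at least $m$, and grades above $100\%$ are allowed.

Fix $0<a<m<b<1$. A \emph{class} is a vector in $[a,b]^n$ of abilities. We write
$F$ for its empirical distribution, $\overline\alpha$ for its mean, and
$m_F:=\max(m,\overline\alpha)$. The students know the class, whereas the
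professor knows only $a$ and $b$. An \emph{equilibrium} is a pure or mixed Nash
equilibrium, with lotteries evaluated by the expectation of $\log U_i$. The
logarithm makes no difference to pure equilibria.

\begin{definition}[Curves, Fairness and Spillovers]
A \emph{curve} is a Borel map $G:[0,1]^n\to\mathbb{R}^n$ such that, at every
score profile,
\[
\boxed{G_i(x)\ge x_i\ \text{ for all } i,\qquad
\overline G(x)=\max(m,\overline x).}
\]
It is \emph{fair} if $x_i\le x_j$ implies $G_i(x)\le G_j(x)$. Its
\emph{positive spillover} $\sigma(G)$ is the supremum of
$\frac1n\sum_{i\ne j}\bigl(G_i(x_j',x_{-j})-G_i(x)\bigr)_+$ over all $x$, $j$
and $x_j'>x_j$. It has \emph{negative spillovers} if $\sigma(G)=0$, so that
scoring higher never helps a classmate.
\end{definition}

We judge an equilibrium by its mean effort $\eff:=\E\overline x$. Its
\emph{free points} are $f:=\E(\overline G-\overline x)=\E(m-\overline x)_+$.
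Scores are independent in equilibrium, so
\begin{equation}\label{conc}
\max(m,\eff)\le\E\overline G\le\max(m,\eff)+n^{-1/2}.
\end{equation}

The additive curve $G_i=x_i+(m-\overline x)_+$ is fair and has negative
spillovers, as does the proportional curve. By the Grade Inflation Theorem of
\citet{gar}, the interior equilibrium of the additive curve in a large class
with $\overline\alpha<m$ multiplies every student's leisure by
$m/\overline\alpha$.\footnote{The ability index used there differs from
$\overline\alpha$ by $O(1/n)$.} We ask whether this loss is due to the promise
itself or to the way it is kept.

There are two benchmarks. The first, $W(F)$, is the effort available to a
professor who knows every student. The second, $M(F)\le W(F)$, is the effort
under the best absolute grading scale for the class. Theorem~\ref{first} shows
that, in a large class, an uninformed professor can come arbitrarily close to
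$W$ in all equilibria. Theorems~\ref{ceiling} and~\ref{fair} show that $M$ is
the corresponding limit for fair curves with vanishing positive spillovers.
Theorem~\ref{negative} shows that no fair curve with negative spillovers
approaches $M$ for all classes. Theorem~\ref{inflation} compares the free points
that $W$ and $M$ require.

The closest precedents for Theorem~\ref{first} give the designer more to work
with. \citet{piketty} implements first-best allocations by taxes that depend on
the whole income profile, but his government knows the distribution of types.
The mechanisms of \citet{maskin} and \citet{am} need no such knowledge, but they
use messages and let the planner impose the outcome. Here there are no
messages, effort cannot be imposed, and the total of the grades is prescribed
at every profile. In a single-prize contest with unknown valuations,
\citet{kawamori} shows that exact extraction of the full surplus is impossible.
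Our result is approximate and concerns large classes. Work on grading rules has
mostly treated other questions, such as coarse grades and status \citep{dg},
rank-based grades under private information \citep{goel}, and disclosure to
employers \citep{liu}.

It is convenient to change variables. Put
\[
y=c(x):=-\log(1-x),\qquad \chi:=c^{-1},\qquad u=\log G,\qquad
\beta=\frac{1-\alpha}{\alpha}.
\]
We call $y$ the \emph{cost} of the score $x$. The payoff $\alpha^{-1}\log U$ is
then $u-\beta y$. The type $\beta$ lies in
$B=[\beta_-,\beta_+]:=[(1-b)/b,(1-a)/a]$, and we regard $F$ as a law of
$\alpha$ or of $\beta$ as needed. Without a curve, $u$ equals
$u_\circ(y):=\log\chi(y)$, which is increasing and has $u_\circ''(y)\le-e^{-y}$.
We have $u_\circ'(c(\alpha))=\beta$, so the uncurved payoff is
\[
V_\circ(\beta):=\max_y\{u_\circ(y)-\beta y\}=\log\alpha-\beta c(\alpha),
\qquad V_\circ'(\beta)=-c(\alpha).
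\]
Under any curve a student secures $V_\circ(\beta)$ by scoring $\alpha$.

\begin{lemma}[Consequences of the Security Level]\label{security}
In every equilibrium of every curve,
\begin{equation}\label{dual}
\E\overline G+\lambda(1-\eff)\ge\int\lambda^{1-\alpha}\,dF
\quad\text{for all }\lambda>0.
\end{equation}
Moreover $|\eff-\overline\alpha|\le2\sqrt f$ and $\eff\ge m_F-2\sqrt f$.
\end{lemma}
\begin{proof}
By the inequality of arithmetic and geometric means,
\[
\log\bigl(G_i+\lambda(1-x_i)\bigr)\ge(1-\alpha_i)\log\lambda
+\alpha_i\log\frac{G_i}{\alpha_i}+(1-\alpha_i)\log\frac{1-x_i}{1-\alpha_i}.
\]
The last two terms together have nonnegative expectation, by the security
level. Jensen's inequality and averaging over $i$ give (\ref{dual}). For
$|s|\le1/2$ we have $(1+s)^{1-\alpha}\ge1+(1-\alpha)s-s^2/2$. Thus
(\ref{dual}) yields $f\ge s(\eff-\overline\alpha)-s^2/2$, and we take
$s=(\eff-\overline\alpha)/2$. The last assertion follows because also
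$\eff\ge m-f$ and $f\le1$.
\end{proof}

Let $\mu_F\ge0$ be the unique solution of
$\int\alpha e^{\mu(1-\alpha)}dF=m_F$, and define
\[
\boxed{W(F):=1-\int(1-\alpha)e^{-\mu_F\alpha}\,dF.}
\]
This is the mean effort when ability $\alpha$ is assigned the bundle
\begin{equation}\label{bundle}
y=c(\alpha)+\mu\alpha,\qquad u=\log\alpha+\mu(1-\alpha)
\end{equation}
with $\mu=\mu_F$. That bundle gives exactly the uncurved payoff, so all free
points pay for extra work. Its grade is at least its score, whence
$\overline\alpha\le W(F)\le m_F$.

\begin{proposition}[The Full-Information Bound]\label{bound}
Every equilibrium of every curve satisfies $\eff\le W(F)+2n^{-1/4}$.
\end{proposition}
\begin{proof}
If $\eff\ge m$, then $f\le n^{-1/2}$ by (\ref{conc}), and
Lemma~\ref{security} gives $\eff\le\overline\alpha+2n^{-1/4}$. If $\eff<m$, take
$\lambda=e^{\mu_F}\ge1$ in (\ref{dual}). The right side equals
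$m_F+\lambda(1-W(F))$, and $\E\overline G\le m_F+n^{-1/2}$.
\end{proof}

\begin{example}
Let $m=80\%$ and let every student have ability $70\%$. In a large class, the
interior equilibrium of the additive curve has effort $65.7\%$, with $14.3$
points given away. The bound is $W=78.0\%$, with $2.0$ points given away.
\end{example}

\begin{lemma}[Existence of Equilibrium]\label{exist}
A Lipschitz curve has an equilibrium for every class.
\end{lemma}
\begin{proof}
Restrict the scores to $[1/j,1-1/j]$. The payoffs are then continuous on a
product of compact intervals, so a mixed equilibrium exists \citep{glicksberg}.
Take a weak limit as $j\to\infty$. On $[0,1]^n$ the payoffs are upper
semicontinuous and bounded above, and the payoff from a fixed score in $(0,1)$
is bounded and continuous in the other scores. Hence no deviation to $(0,1)$ is
profitable in the limit. The score $1$ pays $-\infty$. Finally, if $\Lambda$ is
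a Lipschitz constant, then
\[
G_i(x_i,x_{-i})\ge\max\bigl(x_i,\,G_i(0,x_{-i})-\Lambda x_i\bigr)
\ge G_i(0,x_{-i})/(1+\Lambda).
\]
By Fatou's lemma, the score $0$ pays at most the lower limit of the payoffs
from scores $x_i\downarrow0$.
\end{proof}

\section{An Optimal Curve.}

To extract the effort $W(F)$, the professor must grade each student along his
own uncurved indifference curve. She cannot infer that indifference curve from
his score, for he would then pose as a weaker student. She will infer it from
his classmates' scores instead.

The class is divided into sections. In each section a \emph{captain} is
rewarded for matching the average cost of the other students, the
\emph{members}. The captain's score is then a checksum, from which any member's
cost can be recovered without looking at his own exam. Letting other people's
choices set an agent's personal price is the device of \citet{hurwicz},
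\citet{walker} and \citet{varian}. Here one raw score sets the prices of a whole
section, so only a small fraction of the students need serve as captains.

\begin{theorem}[Full-Information Effort Without Information]\label{first}
For every $\eps>0$ there is an $N$, at most polynomial in $1/\eps$, such that
for each $n\ge N$ there is a Lipschitz curve with the following property. For
every class in $[a,b]^n$ an equilibrium exists, and every equilibrium satisfies
\[
\boxed{\eff\ge W(F)-\eps.}
\]
\end{theorem}
\begin{proof}
Define $\mu_1$ by $ae^{\mu_1(1-b)}=2$, and put $Y:=c(b)+\mu_1+1$. Let $\tau>0$
be small, and put $\zeta:=\tau^{10}$ and $k:=\lceil1/\tau\rceil$. In this proof,
constants in $O(\cdot)$ depend only on $a,b,m$.

\emph{Step 1: The curve.} Divide the class into sections, each with one captain
and between $k$ and $2k$ members. Write $\tilde y_i:=\min(y_i,Y)$. Consider a
section with captain $0$ and $h$ members, and let $\tilde y_{\rm av}$ be the
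members' average of $\tilde y_j$. The \emph{benchmark} of member $i$ is
\[
z_i:=\text{the point of }[c(a),Y]\text{ nearest to }\
h\tilde y_0-\sum_{\text{members }j\ne i}\tilde y_j .
\]
It does not depend on his own score. For $q>0$ put
\[
\psi(y,q):=\begin{cases}
u_\circ(q)+u_\circ'(q)(y-q)-u_\circ(y)&\text{if }y\ge q,\\
0&\text{if }y\le q.\end{cases}
\]
This is nonnegative, nondecreasing in $y$ and nonincreasing in $q$. The sum
$u_\circ+\psi(\cdot,q)$ has derivative $u_\circ'(\min(y,q))$, so it is concave.
Beyond $q$, it traces the uncurved indifference curve of ability $\chi(q)$.

A parameter $\theta$ measures generosity. For $0\le\theta\le Y$ put
$q(z,\theta):=z+Y-\theta$. For $\theta\ge Y$, let $q(z,\theta)$ solve
\[
q+\mu\chi(q)=z,\qquad\mu:=\min(\theta-Y,\mu_1).
\]
For $z\in[c(a),Y]$, this function is Lipschitz, nonincreasing in $\theta$, and
bounded away from zero. For $\theta\ge0$ define the provisional grades
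\[
\boxed{Q_i(x,\theta):=(x_i+\zeta)\,e^{\tau\theta}\times\begin{cases}
\exp\bigl\{(1-\tau)\,\psi(\tilde y_i,q(z_i,\theta))\bigr\}&\text{for a member,}\\[2pt]
\exp\bigl\{(Y-|\tilde y_i-\tilde y_{\rm av}|)/a\bigr\}&\text{for a captain.}
\end{cases}}
\]
For $-1\le\theta\le0$, interpolate linearly between $Q_i(x,-1):=x_i$ and
$Q_i(x,0)$.

Each $Q_i$ increases in $\theta$ at rate at least $\tau\zeta$, and $Q_i\ge1$
when $\theta=\tau^{-1}\log(1/\zeta)$. So there is a unique $\theta(x)$ in
$[-1,\tau^{-1}\log(1/\zeta)]$ at which the average of the $Q_i$ is
$\max(m,\overline x)$. Then $G_i(x):=Q_i(x,\theta(x))$ is a curve.

On this range of $\theta$, each $Q_i$ is Lipschitz in $\theta$ and in the scores
of its own section, and it depends on no other scores. Therefore $\theta(x)$ is
$\Lambda/n$-Lipschitz in each score. Here $\Lambda$ and the Lipschitz constants
of $Q_i$ are independent of $n$ and at most polynomial in $1/\tau$. An
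equilibrium exists by Lemma~\ref{exist}.

\emph{Step 2: Freezing the generosity.} Fix an equilibrium, and let
$\overline\theta:=\E\theta(x)$. Revealing the independent scores one at a time
shows that $\theta(x)$ has variance at most $\Lambda^2/n$. So, once $n$ exceeds
a polynomial in $1/\tau$,
\begin{equation}\label{freeze}
\E\bigl|G_i(x',x_{-i})-Q_i(x',x_{-i},\overline\theta)\bigr|\le\zeta^2
\quad\text{for every }i\text{ and }x'\in[0,1].
\end{equation}
Suppose that $\overline\theta\le0$. Since $q(z,0)\ge Y$, a member's provisional
bonus $Q_i-x_i$ is at most $\zeta$. A captain's is $O(1)$, and captains form a
fraction at most $\tau$ of the class. Thus $f=O(\tau)$, and
Lemma~\ref{security} gives $\eff\ge W(F)-O(\sqrt\tau)$. From now on, assume that
$\overline\theta>0$.

Replace $\theta(x)$ by $\overline\theta$, delete $\zeta$, and drop additive
constants. The expected payoffs become
\begin{align*}
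\pi_i(y)&=u_\circ(y)+(1-\tau)\,\E\psi\bigl(\min(y,Y),q(z_i,\overline\theta)\bigr)
-\beta_iy&&\text{for a member,}\\
\pi_0(y)&=u_\circ(y)-a^{-1}\,\E\bigl|\min(y,Y)-\tilde y_{\rm av}\bigr|
-\beta_0y&&\text{for a captain.}
\end{align*}
We claim that, almost surely, each student's choice is within $2\tau^5$ of being
as good, under these payoffs, as any $y'\ge c(a)$. Since $Q_i\ge\zeta$,
(\ref{freeze}) shows that the true payoff of his choice exceeds the frozen
payoff by at most $\zeta$. The true payoff of $y'$ falls short of its frozen
payoff by at most $\zeta^2/a$, because both grades are at least $a$. Scores
below $\sqrt\zeta$ are therefore not chosen: they have frozen payoff at most
$\tau\overline\theta+\log(2\sqrt\zeta)+O(1)$, while $\alpha_i$ has frozen payoff
at least $\tau\overline\theta+V_\circ(\beta_i)$. For all other scores, deleting
$\zeta$ lowers the payoff by at most $\sqrt\zeta=\tau^5$. This proves the claim.

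\emph{Step 3: The benchmarks come true.} A member's $\pi_i$ is concave,
whatever his classmates do. It has curvature at least $\tau e^{-Y}$ on $(0,Y]$,
it increases on $(0,c(a)]$, and its slope beyond $Y$ is at most
$u_\circ'(Y)-\beta_-<0$. So it has a unique maximizer $y_i^*\in[c(a),Y]$, and
Step 2 gives
\[
y_i=y_i^*+O(\tau^2)\quad\text{almost surely.}
\]
Let $y^*_{\rm av}$ be the members' average of the $y_i^*$. Replacing
$\tilde y_{\rm av}$ by $y^*_{\rm av}$ changes $\pi_0$ by $O(\tau^2)$. Since
$1/a=\beta_++1$, the resulting function rises to the left of $y^*_{\rm av}$ and
falls to its right, at rates bounded away from zero. Hence
$y_0=y^*_{\rm av}+O(\tau^2)$. As $h=O(1/\tau)$, we conclude that
\begin{equation}\label{true}
z_i=y_i^*+O(\tau)\quad\text{almost surely, for every member }i.
\end{equation}

\emph{Step 4: The outcome.} If $\overline\theta\le Y$, then
$q(z_i,\overline\theta)\ge y_i-O(\tau)$. Every member's provisional bonus is then
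$O(\tau)$, so $f=O(\tau)$, and we finish as in Step 2.

Suppose that $\overline\theta>Y$. Put $\mu:=\min(\overline\theta-Y,\mu_1)$ and
$q_i:=q(y_i^*,\overline\theta)\le y_i^*$. By (\ref{true}), the left derivative of
$\pi_i$ at $y_i^*$ is
\[
u_\circ'(q_i)-\beta_i+O(\tau).
\]
It is nonnegative, so $q_i\le c(\alpha_i)+O(\tau)$, and hence
$y_i^*=q_i+\mu\chi(q_i)<Y$. The derivative therefore vanishes, and
$q_i=c(\alpha_i)+O(\tau)$. It follows that
\[
y_i=c(\alpha_i)+\mu\alpha_i+O(\tau),\qquad
\log Q_i(x,\overline\theta)=\log\alpha_i+\mu(1-\alpha_i)
+\tau\overline\theta+O(\tau).
\]
If $\mu=\mu_1$, the mean grade would be at least $2-O(\tau)$, whereas it never
exceeds $1$. So $\overline\theta<Y+\mu_1$, and every member receives the bundle
(\ref{bundle}) up to $O(\tau)$ in provisional terms. The captains contribute
$O(\tau)$ to the class averages. Thus
\[
\int\alpha e^{\mu(1-\alpha)}dF\ge m-O(\tau),\qquad
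\eff=1-\int(1-\alpha)e^{-\mu\alpha}dF+O(\tau).
\]
The first relation and $\mu\ge0$ give $\mu\ge\mu_F-O(\tau)$. The second then
gives $\eff\ge W(F)-O(\tau)$. Take $\tau$ to be a small multiple of $\eps^2$.
\end{proof}

In view of Proposition~\ref{bound}, the worst equilibrium of this curve is, in a
large class, nearly as good as the best equilibrium of any curve. Its positive
spillover is $O(1/n)$ for fixed $\eps$. It is not fair, however, since equal
scores can earn different grades.

\section{Curves That Respect the Class Ranking.}

An \emph{absolute scale} is a nondecreasing function $g(x)\ge x$, announced in
advance, that converts scores to grades. We describe such scales by the choices
that they induce.

\begin{definition}[Plans]
Let $F$ be a probability law on $B$. A \emph{plan} $P$ assigns a bundle
$(u(\beta),y(\beta))$, measurably, to each $\beta$ in a set of full
$F$-measure, so that on this set
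\[
u(\beta)-\beta y(\beta)\ge V_\circ(\beta),\qquad
u(\beta)-\beta y(\beta)\ge u(\beta')-\beta y(\beta').
\]
Its mean effort is $\Eff_F(P):=\int\chi(y)\,dF$, and its mean grade is
$\Gr_F(P):=\int e^u\,dF$. We put
\[
\boxed{M(F):=\sup\{\Eff_F(P):\Gr_F(P)\le m_F\}.}
\]
\end{definition}

Best responses to an absolute scale form a plan. Conversely, a plan consists of
best responses to the least absolute scale that offers its bundles. This is the
screening problem of \citet{mirrlees}, with a type-dependent outside option
\citep{jullien}.

Plans are closed under convex combinations of $(u,y)$. The functional $\Eff_F$
is concave, $\Gr_F$ is convex, and $\Eff_F\le\Gr_F$. The uncurved plan has
$\Eff_F=\Gr_F=\overline\alpha$, so $\overline\alpha\le M(F)\le m_F$. For $s\ge0$
we also have
\begin{equation}\label{slack}
\Gr_F(P)\le m_F+s\quad\Longrightarrow\quad\Eff_F(P)\le M(F)+s.
\end{equation}
Indeed, if $\Gr_F(P)>m_F$, mix $P$ with the uncurved plan, giving $P$ the weight
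$t=(m_F-\overline\alpha)/(\Gr_F(P)-\overline\alpha)$. The mixture is feasible,
and it loses at most $(1-t)(\Gr_F(P)-\overline\alpha)\le s$ in effort.

Call a random triple $(\beta,u,y)$ \emph{envy-free} if
$u-\beta y\ge u'-\beta y'$ almost surely, where $(\beta',u',y')$ is an
independent copy.

\begin{lemma}[Passing to the Limit]\label{limit}
Let $(\beta_n,u_n,y_n)$ be random triples with $y_n\ge0$,
$u_n-\beta_ny_n\ge V_\circ(\beta_n)$ and $\E e^{u_n}\le C+o(1)$. Suppose that the
law of $\beta_n$ converges to $F$. Then the triples are tight. If a limit in law
$(\beta,u,y)$ is envy-free, then $P:=(\E[u\mid\beta],\E[y\mid\beta])$ is a plan
with $\Gr_F(P)\le C$ and $\Eff_F(P)\ge\E\chi(y)$. The last inequality is strict
unless $y$ is almost surely a function of $\beta$.
\end{lemma}
\begin{proof}
We have $0\le y_n\le(u_n-V_\circ(\beta_n))/\beta_n$, so Markov's inequality gives
tightness. By Fatou's lemma $\E e^u\le C$, so $u$ and $y$ are integrable. The
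inequalities that define a plan are closed, and so hold for all pairs of points
in the support of the limit. For fixed types they are linear, and so pass to
conditional means. The rest is Jensen's inequality.
\end{proof}

Put $B':=[\beta_-/2,2\beta_+]$. A \emph{smooth plan} is a convex function
$V>V_\circ$ on $B'$ with a Lipschitz, nonpositive derivative. Its bundles are
$y=-V'$ and $u=V+\beta y$, and they form a plan for every $F$. We metrize weak
convergence by $\|F-F'\|$, the $L^1$ distance between distribution functions.
Integrals of Lipschitz functions, and images under Lipschitz maps, are Lipschitz
in this metric.

\begin{lemma}[A Lipschitz Choice of Nearly Optimal Plans]\label{select}
The function $M$ is continuous. For every $\eps>0$ there are finitely many
smooth plans $V_j$, and Lipschitz weights $\omega_j(F)\ge0$ summing to one, such
that $V[F]:=\sum_j\omega_j(F)V_j$ satisfies, for all $F$,
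\begin{equation}\label{near}
\Eff_F(V[F])>M(F)-\eps,\qquad\Gr_F(V[F])<m_F+\eps.
\end{equation}
\end{lemma}
\begin{proof}
If $F_n\to F$, apply Lemma~\ref{limit} to nearly optimal plans for $F_n$. Their
limits are envy-free, so $\limsup M(F_n)\le M(F)$.

Next, fix $F$ and a feasible plan. Form a compact menu from the closure of the
plan's bundles with $y\le Y$, together with the uncurved bundles of all types in
$B'$. Let each type in $B'$ pick a favorite from this menu, keeping his old
bundle if it has $y\le Y$. A displaced type receives a grade no higher than the
larger of $1$ and his old grade. By dominated convergence, the effects on
$\Eff_F$ and $\Gr_F$ vanish as $Y\to\infty$.

The new choice $y(\beta)$ is bounded and nonincreasing, and the new payoff is
$V(\beta)=V(2\beta_+)+\int_\beta^{2\beta_+}y$. Interpolate $y$ linearly on
increasing finite sets that contain the endpoints of $B'$, whose union is dense
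and contains all discontinuities of $y$. This gives Lipschitz, nonincreasing
functions $y_l$ that converge to $y$ boundedly at every point. The functions
\[
V(2\beta_+)+\int_\beta^{2\beta_+}y_l+\|y_l-y\|_{L^1}+1/l
\]
are smooth plans, and their bundles converge boundedly to those of $V$.

So for each $F$ and $\eps$, some smooth plan satisfies the inequalities
(\ref{near}). Its mean effort and mean grade are continuous in $F$. With
(\ref{slack}), this proves that $M$ is lower semicontinuous. The inequalities
also persist in a ball around $F$. Cover the compact set of laws by finitely
many such balls, and let $(\omega_j)$ be a subordinate Lipschitz partition of
unity. Convex combinations preserve (\ref{near}).
\end{proof}

Reducing a large anonymous game to a single-agent screening problem goes back to
\citet{hammond}, and \citet{os16} carry out the reduction for rank-order
contests. We need it for arbitrary fair curves, which may be discontinuous and
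unbounded as $n$ grows, and for mixed equilibria. The variance estimate below
expresses the fact that few players can be pivotal \citep{ans}.

Given an equilibrium, let $\phi_i(y):=\E\log G_i(\chi(y),x_{-i})$ and
$u_i:=\phi_i(y_i)$. Let $I$ be a uniformly random student. Then
$u_I-\beta_Iy_I\ge V_\circ(\beta_I)$ and $\E e^{u_I}\le\E\overline G\le1$.

\begin{lemma}[Absence of Envy]\label{envy}
Consider equilibria of fair curves with $n\to\infty$ and $\sigma\to0$. Every
limit in law of $(\beta_I,u_I,y_I)$ is envy-free.
\end{lemma}
\begin{proof}
Fix $z>0$. Let $J$ be a second uniformly random student, independent of $I$ and
of the scores. Let $x'$ be the profile $x$ with $J$'s score changed to
$\chi(z)$, and put $Z:=\log G_J(x')\ge u_\circ(z)$. Since $J$ does not gain by
deviating, $\E Z\le\E u_J+\beta_+z\le\beta_+z$. Hence $G_J(x')$ is bounded in
probability.

If $J$ lowers his score, his classmates' losses total at most $n\sigma$. If he
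raises it, the sum of all grades does not fall. Their losses then total at most
their gains plus his, which is at most $n\sigma+G_J(x')$. So
$(G_I(x)-G_I(x'))_+\to0$ in probability. When $I\ne J$ and $y_I\le z$, fairness
gives $G_J(x')\ge G_I(x')$. As $G_J(x')\ge\chi(z)$, we obtain
\[
\bigl(\log G_I(x)-Z\bigr)_+\mathbf 1_{\{y_I\le z\}}\to0\quad\text{in probability.}
\]
For $T>0$ put $Z_T:=\min(Z,T)$. We have
$\E(\log G_I-T)_+\le e^{-T}\E\overline G\le e^{-T}$. Bounded convergence
therefore gives
\begin{equation}\label{trunc}
\limsup\E\bigl[(\log G_I(x)-Z_T)_+\mathbf 1_{\{y_I\le z\}}\bigr]\le e^{-T}.
\end{equation}

Now condition on $(I,J,y_I)$. The conditional mean of $\log G_I(x)$ is $u_I$.
For fixed $J$, the centered variables $\E[Z_T\mid y_i]$ are orthogonal
projections of $Z_T$ onto mutually orthogonal subspaces. Their variances thus
sum to at most $(T-u_\circ(z))^2$. Hence $\E[Z_T\mid I,J,y_I]$ is within
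$O(n^{-1/2})$, in $L^2$, of $\E[Z_T\mid J]\le\phi_J(z)$. Apply Jensen's
inequality in (\ref{trunc}) and let $T\to\infty$, to get
\[
\E\bigl[(u_I-\phi_J(z))_+\mathbf 1_{\{y_I\le z\}}\bigr]\to0.
\]

This expression does not involve $J$'s own score, so we may draw that score from
an independent copy of the equilibrium. It satisfies
$u_J-\beta_Jy_J\ge\phi_J(z)-\beta_Jz$. Consequently, for two independent draws
from a limit law and for any $s>0$, the open event
$\{y'<z,\ u-\beta y<u'-\beta z-s\}$ has probability zero. Take the union over
rational $z$ and $s$.
\end{proof}

\begin{theorem}[The Ceiling on Fair Curves]\label{ceiling}
For every $\eps>0$ there are $\delta>0$ and $N$ such that, if $n\ge N$, every
equilibrium of every fair curve with $\sigma\le\delta$ satisfies
$\eff\le M(F)+\eps$. The curve may be tailored to the class.
\end{theorem}
\begin{proof}
Otherwise there are counterexamples with $n\to\infty$ and $\sigma\to0$. Pass to
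a subsequence along which $F_n\to F$, $\eff_n\to\eff$, and the triples converge
in law. By continuity of $M$, we have $\eff\ge M(F)+\eps$. If $\eff>m$, then
$f\to0$ by (\ref{conc}), and Lemma~\ref{security} gives
$\eff=\overline\alpha\le M(F)$. If $\eff\le m$, then (\ref{conc}) and
Lemmas~\ref{limit} and~\ref{envy} give a plan with mean grade at most $m$ and
mean effort at least $\eff$. Both cases are contradictions.
\end{proof}

Thus, in a large class, no such curve does appreciably better than the best
absolute scale. But that scale depends on $F$, as do the optimal prizes in
\citet{os20}. We now show that a fair curve can find it unaided.

The professor uses many letter grades, and deducts quadratically for missing a
cutoff. A student then stops short of his chosen cutoff by an amount
proportional to $\beta$, whichever cutoff he chooses and whatever it is worth.
The shortfalls reveal $F$. Small stakes that make revelation optimal are
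familiar from \citet{am}, and learning a distribution from the participants is
familiar from \citet{segal}. Our curve must do both through one score, with a
single scale for the whole class.

\begin{theorem}[A Fair Curve That Reaches the Ceiling]\label{fair}
For every $\eps>0$ there are $N$ and $\Lambda$ such that for each $n\ge N$ there
is a fair, symmetric, Lipschitz curve with $\sigma\le\Lambda/n$ and the
following property. For every class in $[a,b]^n$ an equilibrium exists, and
every equilibrium satisfies
\[
\boxed{\eff\ge M(F)-\eps.}
\]
\end{theorem}
\begin{proof}
It suffices to prove the bound with $4\eps$ in place of $\eps$.

\emph{Step 1: A family of scales.} Take $V[F]$ from Lemma~\ref{select}. For
$t\ge0$ put
\[
V_{t,F}:=V_\circ+\min(t,1)\,(V[F]-V_\circ)+(t-1)_+,\qquad
w_{t,F}(y):=\min_{\beta\in B'}\{V_{t,F}(\beta)+\beta y\}.
\]
We suppress $F$ when it is fixed. The function $w_t\ge u_\circ$ is increasing and
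$2\beta_+$-Lipschitz. The costs $y_t:=-V_t'$ are bounded and $L$-Lipschitz,
uniformly in $(t,F)$, and $w_t(y_t(\beta))=V_t(\beta)+\beta y_t(\beta)$. Choose
$Y$ above all these costs, and so large that $w_0(Y)\ge0$.

Let $\eta>0$ be small, with $Y/\eta$ an integer. Constants in $O(\cdot)$ will not
depend on $\eta$ or $n$. Trying $\beta\pm\sqrt\eta$ in the minimum shows that,
for $\beta\in B$,
\begin{equation}\label{gap}
V_t(\beta)+\beta y-w_t(y)\ge\sqrt\eta\,|y-y_t(\beta)|-L\eta/2.
\end{equation}
The cutoffs are $\mathcal Z:=\{\eta,2\eta,\dots,Y\}$. With $A:=4\beta_+/\eta$,
define
\[
\boxed{s_t(y):=\max_{z\in\mathcal Z}
\Bigl\{w_t(z)+3\beta_+\eta-\tfrac A2\bigl((z-y)_+\bigr)^2\Bigr\}.}
\]
This function is nondecreasing, and it is constant beyond $Y$. Using the first
cutoff at or above $y$ gives $s_t\ge w_t+\beta_+\eta$ on $[0,Y]$. Since
$w_t(Y)\ge0$, we get $s_t\ge u_\circ+\beta_+\eta$ everywhere. The Lipschitz bound
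on $w_t$ gives $s_t\le w_t+4\beta_+\eta$ everywhere.

Put $g_{t,F}(x):=\exp s_{t,F}(c(x))$ for $t\ge0$. For $-1\le t\le0$, interpolate
linearly between $g_{-1,F}(x):=x$ and $g_{0,F}$. Note that
$s_t\ge V_\circ(2\beta_+)+(t-1)_+$. Hence $g_{T,F}\ge1$ for a constant $T$, and
$g_{0,F}(x)-x$ is bounded away from zero. So is $V[F]-V_\circ$. Thus, for
$t\in[-1,T]$, the function $g_{t,F}(x)$ is Lipschitz in $(t,F,x)$, nondecreasing
in $x$, and increasing in $t$ at a rate bounded away from zero.

\emph{Step 2: The curve.} Let $\rho(x)$ be the point of $B$ nearest to
$A\operatorname{dist}(c(x),\mathcal Z)$. This is a Lipschitz function on
$[0,1]$. Given a law $H$ of scores, let $\hat F$ be its image under $\rho$. Let
$t\in[-1,T]$ be the unique solution of
\[
\int g_{t,\hat F}\,dH=\max\Bigl(m,\int x\,dH\Bigr),
\]
and put $g[H]:=g_{t,\hat F}$. By Step 1,
$\|g[H]-g[H']\|_\infty\le\Lambda\|H-H'\|$ for some $\Lambda$ depending on $\eps$
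and $\eta$. Set
\[
G_i(x):=g[H_x](x_i),
\]
where $H_x$ is the empirical law of the scores. This is a fair, symmetric,
Lipschitz curve with $\sigma\le\Lambda/n$. It has an equilibrium by
Lemma~\ref{exist}.

\emph{Step 3: Best responses.} Fix an equilibrium. Let $\hat F$, $t$ and $g$ be
those attached to $\overline H:=\E H_x$. By independence,
$\E\|H_x-\overline H\|\le n^{-1/2}$. So for every $i$ and every score $x'$,
\[
\E|G_i(x',x_{-i})-g(x')|\le\Delta:=2\Lambda n^{-1/2}.
\]
Consider a student of type $\beta$ and a best response $x_i$, with cost $y$. Put
$u:=\log g(x_i)$. His payoff is at most $\log(g(x_i)+\Delta)-\beta y$ and at
least $V_\circ(\beta)$, so $g(x_i)$ is bounded away from zero for large $n$. A
deviation to $y'\ge\eta/2$ pays at least
$\log g(\chi(y'))-\beta y'-\Delta/\chi(\eta/2)$. Therefore
\begin{equation}\label{regret}
u-\beta y\ge\log g(\chi(y'))-\beta y'-r\quad\text{for all }y'\ge\eta/2,
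\end{equation}
where $r\to0$ as $n\to\infty$, uniformly over classes and equilibria. Take $n$
so large that $r<\min(\eta,\beta_-^2/(2A))$.

Suppose that $t\ge0$. Let $z$ attain the maximum in $s_t(y)$, and put
$\xi:=z-y$. Taking $y'=z-\beta/A$ in (\ref{regret}) gives
\[
\frac{\beta^2}{2A}-\beta\xi+\frac A2(\xi_+)^2\le r.
\]
This forces $\xi>0$ and $|A\xi-\beta|\le\sqrt{2Ar}<\beta_-$. Hence $\xi<\eta/2$,
so $z$ is the nearest cutoff, and $|\rho(x_i)-\beta|\le\sqrt{2Ar}$. It follows
that $\|\hat F-F\|\le\sqrt{2Ar}\to0$.

Now allow either sign of $t$, and put $t_+:=\max(t,0)$. In (\ref{regret}), take
$y'=\max(y_t(\beta),\eta/2)$ if $t\ge0$, and $y'=c(\alpha_i)$ if $t<0$. With
subscripts referring to $\hat F$, we obtain
\[
V_{t_+}(\beta)-O(\eta)\le u-\beta y\le w_{t_+}(y)-\beta y+4\beta_+\eta
\le V_{t_+}(\beta)+O(\eta).
\]
By (\ref{gap}), the bundle $(u,y)$ is within $O(\sqrt\eta)$ of the one assigned
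to $\beta$ by $V_{t_+,\hat F}$. For large $n$ we may replace $\hat F$ by $F$:
the two are close if $t\ge0$, and $V_{0,\hat F}=V_\circ$.

\emph{Step 4: The outcome.} Let $P$ be the plan $V_{t_+,F}$. Since
$\int g\,d\overline H\ge m$, Step 3 gives
\[
\eff=\Eff_F(P)+O(\sqrt\eta),\qquad\Gr_F(P)\ge m-O(\sqrt\eta).
\]
If $t\ge1$, then $P$ has the same efforts as $V[F]$, so $\Eff_F(P)>M(F)-\eps$.
Otherwise $P$ is a convex combination of $V[F]$ and the uncurved plan. If
$\overline\alpha\ge m$, then $M(F)=\overline\alpha$, and concavity gives the same
bound. If $\overline\alpha<m$, then convexity and (\ref{near}) give
\[
\Gr_F(P)-\Eff_F(P)\le\Gr_F(V[F])-\Eff_F(V[F])\le m-M(F)+2\eps .
\]
In every case $\eff\ge M(F)-2\eps-O(\sqrt\eta)$. Choose $\eta$ small.
\end{proof}

The positive spillovers of this curve vanish as the class grows, but they cannot
be removed altogether. When the strong students become abler, they are less
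tempted by the weak students' bundle. The best scale can then give the weak
students a higher grade for a lower score, even though their classmates are
scoring higher. Negative spillovers forbid this.

\begin{theorem}[The Cost of Negative Spillovers]\label{negative}
There are $\eps_0>0$ and $N$ such that, if $n\ge N$, every fair curve with
negative spillovers has a class in $[a,b]^n$ for which all equilibria satisfy
$\eff\le M(F)-\eps_0$.
\end{theorem}
\begin{proof}
We first construct two laws $F^1,F^2$, each with two types. In the $(y,u)$
plane, the uncurved indifference curve of ability $\alpha$ is the tangent to
$u_\circ$ at $c(\alpha)$. A point slightly above the graph of $u_\circ$ lies on
two tangents. Their points of contact move continuously with it, and the right
one moves strictly to the right when the point is raised.

Fix $\alpha^*\in(a,m)$. By the preceding remarks, we can choose two points
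$(y_L^j,u_L^j)$, $j=1,2$, above the graph and as near as we like to
$(c(\alpha^*),\log\alpha^*)$, whose tangents belong to abilities
$\alpha_L^j<\alpha_H^j$ in $(a,m)$, such that
\[
y_L^2<y_L^1,\qquad u_L^2>u_L^1,\qquad\alpha_H^2>\alpha_H^1.
\]
Let $F^j$ put mass $p$ on $\alpha_L^j$ and mass $1-p$ on $\alpha_H^j$. Assign
$(y_L^j,u_L^j)$ to the weak type, and write $G_L^j:=\exp u_L^j$. Assign to the
strong type the point of his own tangent with grade
$G_H^j:=(m-pG_L^j)/(1-p)$. As $p\to0$, his cost tends to
$y(\beta)=(\log m-V_\circ(\beta))/\beta$ at $\beta=\beta_H^j$. For $\alpha<m$ we
have $y(\beta)>c(\alpha)$ and $y'(\beta)=(c(\alpha)-y(\beta))/\beta<0$. So for
small $p$ we have $y_H^j>y_L^j$ and $y_H^2>y_H^1$. Each assignment is a plan with
mean grade $m$.

We claim that these plans are the unique optimal ones. Drop the index $j$, and
put $\lambda:=\beta_HG_He^{y_H}$ and $\kappa:=\lambda e^{-y_L}-\beta_LG_L$. Let
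$p\to0$ and then let the two points approach the graph. In this limit
$\lambda\to(m/\alpha^*)^{1/(1-\alpha^*)}>1$ and $\beta_LG_Le^{y_L}\to1$. Thus we
may fix the points, and then $p$, so that
\[
0\le p\kappa\le(1-p)G_H(\beta_L-\beta_H).
\]
Let $\Delta$ denote the change in passing to any other plan, and let
$R_L,R_H\ge0$ be the changes in the two payoffs. The strong type's incentive
constraint gives $R_H\ge R_L+(\beta_L-\beta_H)\Delta y_L$. By strict convexity,
\[
\Delta\Gr-\lambda\,\Delta\Eff>pG_LR_L+(1-p)G_HR_H-p\kappa\,\Delta y_L\ge0 .
\]
A feasible plan has $\Delta\Gr\le0$, so $\Delta\Eff<0$. This proves the claim.

Let the first $\lfloor pn\rfloor$ students be weak in both classes. If the
theorem fails, then along some sequence $n\to\infty$ there are fair curves with
negative spillovers that have equilibria $x^1,x^2$ for the two classes, with
efforts at least $M(F^j)-o(1)$. Apply Lemmas~\ref{limit} and~\ref{envy}, with the
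equality case and the uniqueness just proved. In class $j$, the cost chosen by a
random weak student converges in probability to $y_L^j$, and that of a random
strong student to $y_H^j$.

Draw $x^1$ and $x^2$ independently. Let $S$ be the set of strong students with
$x_i^1\le x_i^2$, and let $S'$ be the set of weak students with $x_i^2\le x_i^1$.
These sets contain all but a vanishing fraction of the two groups, in
probability. Negative spillovers, applied to the coordinatewise minimum
$x^1\wedge x^2$, give
\[
\sum_{i\in S}G_i(x^1)+\sum_{i\in S'}G_i(x^2)\le\sum_iG_i(x^1\wedge x^2)
\le n\max(m,\overline{x^1}).
\]
Divide by $n$ and take expectations. The right side tends to $m$, by
(\ref{conc}). Given $(x_i^1,x_i^2)$, a student's expected grade in class $j$ is
at least $\exp(V_\circ(\beta_i^j)+\beta_i^jy_i^j)$, by Jensen's inequality and the
security level. So the left side has lower limit at least
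\[
(1-p)G_H^1+pG_L^2>(1-p)G_H^1+pG_L^1=m,
\]
a contradiction.
\end{proof}

It remains to compare the two benchmarks. When $\overline\alpha<m$, the
quantities $m-W(F)$ and $m-M(F)$ are the free points that they require. The
corresponding figure for the interior equilibrium of the additive curve is
$d/\overline\alpha$, where $d:=m-\overline\alpha$ is the shortfall in ability.

\begin{theorem}[The Least Possible Grade Inflation]\label{inflation}
Let $F$ range over the laws on $[a,b]$ with mean $m-d$. As $d\downarrow0$,
uniformly in $F$,
\[
\boxed{m-W(F)=\frac{d^2}{2\int\alpha(1-\alpha)\,dF}+O(d^3),}
\]
whereas
\[
\boxed{\sup_F\,\bigl(m-M(F)\bigr)=(1+o(1))\,\frac{D\,d}{\log(1/d)},\qquad
D:=\log\frac{b(1-m)}{m(1-b)}.}
\]
\end{theorem}
\begin{proof}
Put $v:=\int\alpha(1-\alpha)\,dF$. Taylor expansion gives
$d=v\mu_F+O(\mu_F^2)$ and
\[
m-W(F)=\int\bigl(\alpha e^{\mu_F(1-\alpha)}+(1-\alpha)e^{-\mu_F\alpha}-1\bigr)dF
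=v\mu_F^2/2+O(\mu_F^3).
\]
This proves the first formula. For the second, let $\beta_m:=(1-m)/m$, so that
$D=\log(\beta_m/\beta_-)$. Fix a small $\eps>0$.

\emph{Upper bound.} Put $\beta_1:=\beta_me^\eps$ and
$K:=(1-\eps)\log(1/d)/(D+\eps)$. For $0\le\tau\le K^{-3}$, consider the plan with
payoff $V_\circ+R$, where $R(\beta):=\tau(\beta_-/\beta)^K$. Its bundles are
$y=c(\alpha)+KR/\beta$ and $u=\log\alpha+(K+1)R$. Since $K^2R^2\le R/K$, their
grades $G=e^u$ and scores $x=\chi(y)$ satisfy
\[
G-\alpha=(K+1)\alpha R+O(R/K),\qquad x-\alpha=K\alpha R+O(R/K).
\]
Thus $G-x=(1+O(1/K))(G-\alpha)/K$. As $\overline\alpha\to m$, the mass
$F([\beta_-,\beta_1])$ is bounded away from zero. So at $\tau=K^{-3}$ the mean
grade exceeds $\overline\alpha$ by at least a constant times $K^{-2}d^{1-\eps}$,
which is more than $d$. Choose $\tau$ so that the mean grade is $m$. Then
$m-M(F)\le(1+o(1))d/K$. Let $\eps\to0$.

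\emph{Lower bound.} Now put $K:=\log(1/d)/(D-2\eps)$. Let $F$ have density
$C\beta^{K-1}/\alpha$ on $[\beta_-,\beta^*]$, where $C$ normalizes it. Choose
$\beta^*$ so that the mean ability is $m-d$. This is possible by continuity, and
$\beta^*\to\beta_m$, because $F$ concentrates at $\beta^*$.

Take any feasible plan, and put $E:=\Eff_F$ and $R:=u-\beta y-V_\circ\ge0$. The
payoff $u-\beta y$ extends to a convex function on $(\beta_-,\beta^*)$ with
derivative $-y$ almost everywhere. So $R$ is locally absolutely continuous, and
$R'=c(\alpha)-y$. Concavity of $\chi$ and convexity of the exponential give
\[
x-\alpha\le-\alpha\beta R',\qquad G-\alpha\ge\alpha(R-\beta R').
\]
Hence $G-x\ge\alpha R$, and so $C\int R\beta^{K-1}d\beta\le m-E$. In particular,
some $\beta_2\in(\beta_-,\beta_-e^\eps)$ has
$CR(\beta_2)\beta_2^K\le(m-E)/\eps$. Integrating by parts,
\[
\int_{\beta_2}^{\beta^*}(x-\alpha)\,dF\le-C\int_{\beta_2}^{\beta^*}R'\beta^Kd\beta
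\le(K+1/\eps)(m-E).
\]
The remaining types contribute at most their mass, which is
$O((\beta_2/\beta^*)^K)=o(d)$, uniformly over plans. Therefore
\[
d=(E-\overline\alpha)+(m-E)\le(K+1+1/\eps)(m-E)+o(d).
\]
So $m-M(F)\ge(1-o(1))d/K$. Let $\eps\to0$.
\end{proof}

\section{Concluding Remarks.}

In a large class, a guaranteed average need not stunt mean effort. Under the
additive curve, a small shortfall in ability is more than covered by free
points, and effort falls. Under the curves of Theorems~\ref{first}
and~\ref{fair}, with $\eps$ small enough, nearly all of that shortfall is made up
by additional work. The professor does not need to know the class in either
case, and she does not need to select among equilibria.

The results also delimit what fair relative grading can do. As long as positive
spillovers vanish, it cannot beat the best absolute scale in the limit. Its
value is that it can stand in for the knowledge required to write that scale
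down. To do so for every class, it must sometimes let one student's higher score
help another.

These conclusions rest on the assumptions of the model. Scores are free of
noise, the students know one another's abilities, and the professor knows the
form of their preferences. The equilibria whose existence we prove may be mixed,
and we have not studied coalitions or learning. The class sizes required by our
constructions are very large, and Theorem~\ref{fair} comes with no explicit
bound on them. Finally, Theorem~\ref{ceiling} assumes small positive spillovers.
We do not know whether a fair curve with large ones can beat $M(F)$ in all
equilibria without knowledge of the class.

\end{document}
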